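# $H^\infty$ Optimal Causal Spline Interpolation of High Order: A Uniform Error Formula and the Least Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how accurately a causal filter with delay $d$ can realize spline interpolation of high order $N$. The $H^\infty$ optimal error was known in closed form for the cubic spline. We show that, for odd $N\to\infty$ and sampling at the knots, the optimal error equals the norm of a finite Hankel transform, up to a relative error $O(N^{-2}\log^{10}N)$ that is uniform over all delays. The same holds for even orders sampled at the midpoints, and for other sampling phases at a fixed nonzero offset from the singular one. The least delay for a fixed error level in $(0,1)$ is therefore asymptotic to $(2/\pi^2)N\log N$, and we determine it up to an $o(1)$ term before rounding. We also find the limiting error for every fixed stable rational frequency weight. A design example compares the formulas with exact values.

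## 1. Introduction

Spline interpolation computes its coefficients by inverting a sampled B-spline. For splines of order three or more, a stable inverse depends on future samples. A real-time system must therefore accept a delay and an error, and the designer needs to know how these depend on the order.

Causal approximations have been designed by constrained least squares [14], by windowing [15], and by changing the basis function [3]. Nagahara and Yamamoto [8] proposed to minimize the worst-case error, that is, the $H^\infty$ norm of the error system. Let $\gamma_N(d)$ be the optimal value for order $N$ and delay $d$. Their main result is the optimal cubic filter, together with the formula
$$\gamma_3(d)=(2-\sqrt3)^d .$$
For higher orders they use numerical optimization, and they show that the error tends to zero as $d\to\infty$. Any single order can also be treated by the general theory of Hankel operators [1, 9, 10] or of $H^\infty$ equalization with delay [6]. To our knowledge, the joint dependence on $N$ and $d$ has not been determined.

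We determine this dependence for large $N$. Put $n=N+1$. For odd $N$ and sampling at the knots, Theorem 1 states that
$$\gamma_N(d)=F\big(\kappa n\lambda_0^{\,d+1}\big)\Big(1+O\big(n^{-2}\log^{10}n\big)\Big)\qquad\text{uniformly in } d\ge0 .$$
Here $-\lambda_0$ is the zero of the sampled B-spline in $(-1,0)$ nearest to $-1$, and $F(x)$ is the norm of the operator with kernel $J_0(2\sqrt{st})$ on $L^2(0,x)$. The constant is
$$\kappa=\frac2\pi\exp\Big(2\sum_{j\ge1}\frac{\log j}{4j^2-1}\Big)=1.0265\ldots\tag{1}$$
Since the estimate is relative, it covers errors near one, the transition region, and exponentially small errors. It is precise enough to resolve a single sample of delay. In the same setting, the least delay for a fixed error level $\varepsilon\in(0,1)$ is
$$\Big\lceil\frac{2n}{\pi^2}\log\frac{\kappa n}{F^{-1}(\varepsilon)}-1+O\Big(\frac{\log n}{n}\Big)\Big\rceil .$$
Thus no delay proportional to the length of the B-spline keeps the error away from one. Theorem 2 treats frequency weights, and shows that the extra logarithm is caused by the Nyquist frequency alone.

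Several ingredients are known. The asymptotics of the zeros of Euler–Frobenius polynomials go back to Sobolev [12], and we prove the version that we need. The finite Hankel transform and its commuting differential operator were studied by Slepian [11]. Its square is the Bessel kernel operator of [13], and its relation to a quotient of gamma functions appears in [2, 4]. Our contribution is to show that this operator governs causal spline interpolation, with the exact scaling and a uniform error bound.

Section 2 locates the zeros of the sampled B-spline. Section 3 gives the optimal filter and proves the main theorem. Section 4 treats the reconstruction error, the least delay and frequency weights. Section 5 gives an example, and Section 6 concludes.

### Notation

- $RH^\infty$: the real rational, causal and stable transfer functions.
- $\|\cdot\|_\infty$: the supremum norm on the unit circle.
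- $P_+,P_-$: the projections of $L^2$ of the circle onto the nonnegative and the negative powers of the variable $\zeta$.
- $H_b$: the Hankel operator $g\mapsto P_-(bg)$ on $H^2$. Nehari's theorem [9] states that $\|H_b\|=\min_{h\in H^\infty}\|b-h\|_\infty$.
- $J_\nu$: the Bessel function of the first kind.
- $O(n^{-\infty})$: a quantity that is $O(n^{-k})$ for every $k$.

Unless stated otherwise, the constants $c,C>0$ and those in $O(\cdot)$ depend only on the parameter $a$ of Section 2.

## 2. Spline interpolation

Let $\phi$ be the B-spline of order (polynomial degree) $N\ge1$, that is, the convolution of $n=N+1$ copies of the indicator of $[0,1]$. We sample the spline $\sum_k c(k)\phi(t-k)$ at the points $j+\tau$, $j\in\mathbb Z$, where $0<\tau\le1$. The samples are obtained from the coefficients by the filter
$$\phi_\tau(z)=\sum_{j\ge0}\phi(j+\tau)z^{-j}.$$
The filter of [8] corresponds to $\tau=1$. We write
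$$\zeta=-z^{-1},\qquad p(\zeta)=\phi_\tau(z).$$

We use two classical identities; see [7, (1.1), Theorems 3.2 and 5.1]:
$$\frac{N!\,\zeta^\tau p(\zeta)}{(1+\zeta)^n}=\Big(\zeta\frac{d}{d\zeta}\Big)^N\frac{\zeta^\tau}{1+\zeta},\qquad 
\phi_\tau(e^s)=e^{\tau s}(1-e^{-s})^n\sum_{k\in\mathbb Z}\frac{e^{2\pi ik\tau}}{(s+2\pi ik)^n}.\tag{2}$$
The degree of $p$ is $N$ if $\tau<1$, and $N-1$ if $\tau=1$. The left side of the first identity vanishes at $0$ and $\infty$. Rolle's theorem and induction on $N$ therefore show that all zeros of $p$ are positive and simple. We denote those in the open unit disc by
$$1>\lambda_0>\dots>\lambda_{m-1}>0,$$
and put
$$u_k=-\log\lambda_k,\qquad t_k=\frac{1-\lambda_k}{1+\lambda_k}=\tanh\frac{u_k}2 .$$

If $N/2-\tau$ is an integer, then $\phi_\tau$ has an even number of symmetric coefficients. Hence $\phi_\tau(-1)=0$, and no stable inverse exists. In all asymptotic statements we exclude this singular phase as follows.

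**Standing assumption.** A number $a\in(0,1)$ is fixed, and for each $N$ the phase $\tau\in(0,1]$ is determined by
$$N/2-\tau\equiv a\pmod 1 .\tag{3}$$

The usual interpolation schemes correspond to $a=1/2$. This gives $\tau=1$ for odd $N$ and $\tau=1/2$ for even $N$.

Define
$$\theta_k=\frac{\pi(k+a)}n,\qquad f(\theta)=\tanh\Big(\frac\pi2\tan\theta\Big),\qquad \eta=\frac{\pi^2}{2n}.$$
With $f(\pm\pi/2)=\pm1$, the function $f$ is smooth and odd on $[-\pi/2,\pi/2]$.

**Lemma 1.** *For large $n$, the polynomial $p$ has no zero on the unit circle, and*
$$m+a=\frac{n+1}2-\tau,\qquad \max_{0\le k<m}|t_k-f(\theta_k)|=O(n^{-\infty}),\qquad u_0=2a\eta+O(n^{-3}).$$

*Proof.* For $0\le\omega\le\pi$, (2) and (3) give
$$\phi_\tau(e^{i\omega})=e^{i(\tau-n/2)\omega}\Big(\frac{2\sin(\omega/2)}{\omega}\Big)^n\Big[1-e^{2\pi ia}\Big(\frac{\omega}{2\pi-\omega}\Big)^n+O(3^{-n})\Big].$$
The bracket has positive real part for large $n$. Its argument is $0$ at $\omega=0$ and $\pi(a-\frac12)+o(1)$ at $\omega=\pi$. By the argument principle and conjugate symmetry, the argument of $\phi_\tau(e^{i\omega})$ changes by $-\pi m$ on $[0,\pi]$. Thus $m=(n+1)/2-\tau-a+o(1)$. By (3), the $o(1)$ term is an integer, and so it is zero.

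Next take $s=u+i\pi$ in (2). This shows that $p(e^{-u})$ is a positive multiple of the real part of
$$\Lambda(u)=\sum_{l=1,3,5,\dots}\frac{e^{i\pi l\tau}}{(u+i\pi l)^n}=\frac{e^{i\pi\tau}}{(u+i\pi)^n}\big(1+r(u)\big).$$
Let $0\le u\le U:=n^{1/3}$. For $l\ge3$ we have
$$\Big|\frac{u+i\pi}{u+i\pi l}\Big|^2\le\big(1+cl^2/U^2\big)^{-1}.$$
Summing the $n/2$-th powers gives $r=O(n^{-\infty})$. Differentiation multiplies each term by $O(n)$, so also $r'=O(n^{-\infty})$. Hence a continuous argument of $\Lambda$ is strictly increasing on $[0,U]$ and equals
$$\frac\pi2-\pi(m+a)+n\arctan\frac u\pi+O(n^{-\infty}).$$
It follows that $\arctan(u_k/\pi)=\theta_k+O(n^{-\infty})$ whenever $u_k\le U$. This proves the assertions for these $k$, including $k=0$. If $u_k>U$, the same formula gives $\theta_k\ge\arctan(U/\pi)-O(n^{-\infty})$. Then both $t_k$ and $f(\theta_k)$ are $1-O(n^{-\infty})$. $\square$

## 3. Causal spline interpolation by $H^\infty$ optimization

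We study the design problem of [8].

**Problem 1.** Given an integer $d\ge0$ and a nonzero weight $w\in RH^\infty$, find
$$\gamma_N(d;w)=\inf_{\psi\in RH^\infty}\big\|(z^{-d}-\psi\phi_\tau)w\big\|_\infty .$$

Write $\gamma_N(d)=\gamma_N(d;1)$. The choice $\psi=0$ shows that $\gamma_N(d)\le1$. Replacing $\psi$ by $z^{-1}\psi$ shows that $\gamma_N(d)$ is nonincreasing in $d$.

### 3.1. The optimal filter for arbitrary order

We first specialize the classical construction of [1, 10]. In this subsection $N$ and $\tau$ are arbitrary, subject to $\phi_\tau(-1)\ne0$ and $m\ge1$. Put
$$B(\zeta)=\prod_{k=0}^{m-1}\frac{\zeta-\lambda_k}{1-\lambda_k\zeta},\qquad 
K_k=\prod_{j\ne k}\frac{1-\lambda_j\lambda_k}{\lambda_k-\lambda_j}=\prod_{j\ne k}\frac{t_j+t_k}{t_j-t_k}.$$

**Proposition 1.** *The $m\times m$ matrix*
$$M_{kl}=\frac{K_k\lambda_k^d(1-\lambda_k^2)}{1-\lambda_k\lambda_l}$$
*has real eigenvalues. Let $\mu$ be one of largest modulus, with real eigenvector $\xi$. Then $\gamma_N(d)=|\mu|$, and the unique optimal filter is*
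$$\psi=(-1)^d\,\frac{\zeta^d-e(\zeta)}{p(\zeta)},\qquad 
e(\zeta)=\mu\,\frac{\sum_k\xi_k\prod_{j\ne k}(\zeta-\lambda_j)}{\sum_k\xi_k\prod_{j\ne k}(1-\lambda_j\zeta)}.\tag{4}$$

*Proof.* The function $p/B$ has neither zeros nor poles in the closed disc. The admissible functions $e=(-1)^d(z^{-d}-\psi\phi_\tau)$ are therefore the real rational members of $\zeta^d+BH^\infty$.

By the residue theorem, the matrix of $H_{\zeta^d/B}$ in the bases $(\zeta^j)_{j\ge0}$ and $(\zeta^{-j-1})_{j\ge0}$ is
$$\sum_kK_k\lambda_k^d\,\mathbf e_k\mathbf e_k^\top,\qquad \mathbf e_k=\sqrt{1-\lambda_k^2}\,(\lambda_k^j)_{j\ge0}.\tag{5}$$
This matrix is real and symmetric, and $M$ represents it on its range in the basis $(\lambda_k^j)_{j\geq0}$. Its norm is thus $|\mu|$. By Nehari's theorem, $|\mu|$ is the least norm in $\zeta^d+BH^\infty$.

Let $e$ attain this norm, and put $g=\sum_k\xi_k/(1-\lambda_k\zeta)$. Then
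$$P_-(eg/B)=\mu\sum_k\frac{\xi_k}{\zeta-\lambda_k}.$$
The right side has norm $|\mu|\,\|g\|_2\ge\|eg/B\|_2$. Hence the projection can be omitted, which gives (4). In particular, $e$ is real rational, and so it is admissible. $\square$

For the cubic spline with $\tau=1$, we have $m=1$ and $M=(2-\sqrt3)^d$, which recovers [8, Proposition 1]. In general, (5) gives
$$\big|\gamma_N(d)-K_0\lambda_0^d\big|\le\sum_{k\ge1}|K_k|\lambda_k^d .\tag{6}$$
This is effective for a fixed order and a long delay. As the order grows, however, the zeros approach the circle and the $K_k$ become large, with alternating signs. The rest of this section accounts for the resulting cancellation.

### 3.2. The limiting error function

Put $\nu=2a-1$. The Hankel transform
$$(\mathcal Hg)(s)=\int_0^\infty J_\nu(2\sqrt{st})\,g(t)\,dt$$
is unitary and self-adjoint on $L^2(0,\infty)$ for $\nu>-1$; see, for example, [5]. Let $\mathbf 1_x$ denote multiplication by the indicator of $(0,x)$, and define
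$$F_a(x)=\|\mathbf 1_x\mathcal H\mathbf 1_x\|.$$
The function $F$ of the introduction is $F_{1/2}$.

**Lemma 2.** *The function $F_a$ is an increasing homeomorphism of $(0,\infty)$ onto $(0,1)$, and*
$$F_a(x)=\frac{x^{2a}}{\Gamma(2a+1)}\big(1+O(x^2)\big)\quad(x\le1),\qquad 1-F_a(x)\le Ce^{-x/2}.\tag{7}$$
*For each $X>0$ there is $c_X>0$ such that*
$$F_a(y)/F_a(x)\ge(y/x)^{c_X}\qquad(0<x<y\le X).\tag{8}$$

*Proof.* By rescaling, $F_a(x)=x^{2a}\|T_x\|$, where $T_x$ acts on $L^2(0,1)$ with kernel
$$k_x(s,t)=\sum_{j\ge0}\frac{(-1)^jx^{2j}(st)^{j+\nu/2}}{j!\,\Gamma(j+2a)}.\tag{9}$$
This is a norm-convergent series of rank-one operators. It gives continuity and the first part of (7).

Termwise integration shows that $\mathcal H$ fixes $g(t)=t^{\nu/2}e^{-t}$. Therefore $F_a(x)\ge1-2\|(I-\mathbf 1_x)g\|/\|g\|$, which gives the second part of (7).

For (8) we use Slepian's commuting operator [11], in the form
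$$L_x=\frac d{dt}\,t(1-t)\frac d{dt}-\frac{\nu^2}{4t}-x^2t .$$
It preserves the space of functions $t^{\nu/2}h(t)$ with $h$ entire. It is symmetric on this space, because the boundary terms contain the factor $t^{\nu+1}(1-t)$. Applied to (9) in the variable $t$, it gives
$$-x^2(s+t)k_x-\big((t\partial_t)^2+t\partial_t\big)k_x,$$
which is symmetric in $s$ and $t$. So $L_x$ commutes with $T_x$ on this space. We can therefore choose a real unit eigenfunction $h_x$ of $T_x$, with eigenvalue $\pm\|T_x\|$, which is also an eigenfunction of $L_x$.

We claim that $c_X:=\inf_{0<x\le X}h_x(1)^2>0$. The norm $\|T_x\|$ is bounded below on $[0,X]$. By the eigenvalue equation, the entire functions $t^{-\nu/2}h_x(t)$ thus form a normal family. If the claim failed, a subsequence would converge to a nonzero eigenfunction $h$ of some $L_{x_0}$, analytic at $1$, with $h(1)=0$. Let $r\ge1$ be the order of this zero. Then $(t(1-t)h')'$ vanishes to order exactly $r-1$ at $1$, whereas all other terms of the differential equation vanish to order at least $r$. This is a contradiction.

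Finally, dilation gives $\|\mathbf 1_y\mathcal H\mathbf 1_x\|=F_a(\sqrt{xy})$. Test this operator on $g(t)=x^{-1/2}h_x(t/x)$, $0<t<x$. As $y\downarrow x$, we obtain
$$F_a(\sqrt{xy})^2\ge F_a(x)^2+\int_x^y|\mathcal Hg|^2=F_a(x)^2\Big(1+h_x(1)^2\frac{y-x}x+o(y-x)\Big).$$
The lower right derivative of $\log F_a$ with respect to $\log x$ is therefore at least $c_X$ on $(0,X]$. By continuity this proves (8). The first assertion follows from (7) and (8). $\square$

### 3.3. The Blaschke product near the Nyquist frequency

Introduce a variable $v$ by
$$\zeta(v)=\frac{1-\eta v}{1+\eta v},\qquad v_k=\frac{t_k}\eta .$$
Then $\zeta(v_k)=\lambda_k$, and
$$\frac1{B(\zeta(v))}=\frac{v_0+v}{v_0-v}\,\Pi(v),\qquad \Pi(v):=\prod_{j=1}^{m-1}\frac{v_j+v}{v_j-v}.$$

**Lemma 3.** *We have $v_j=j+a+O((j+1)^3n^{-2})$ for $0\le j<m$. Moreover,*
$$\Pi(v)=\frac{\Gamma(1+a-v)}{\Gamma(1+a+v)}\big(\kappa ne^{-\eta\tau}\big)^{2v}\exp O\Big(\frac{(1+|v|)^3\log n}{n^2}\Big),$$
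*uniformly for $\operatorname{Re}v\ge0$, $|v|\le2\sqrt n$ and $\min_{j\ge1}|v-j-a|\ge\frac14$.*

*Proof.* The function $q(\theta)=1/f(\theta)-2/(\pi\theta)$ is smooth and odd on $[-\pi/2,\pi/2]$. Lemma 1 gives $v_j\asymp j+1$ and
$$\delta_j:=\frac1{v_j}-\frac1{j+a}=\eta q(\theta_j)+O(n^{-\infty})=O\Big(\frac{j+1}{n^2}\Big).$$
This implies the first assertion.

We compare $\Pi$ with
$$\Pi^\circ(v)=\prod_{j=1}^{m-1}\frac{j+a+v}{j+a-v}=\frac{\Gamma(1+a-v)}{\Gamma(1+a+v)}\cdot\frac{\Gamma(m+a+v)}{\Gamma(m+a-v)}.$$
Recall that $m+a-\frac12=\frac n2-\tau$ and that $(\Gamma'/\Gamma)(y)=\log(y-\frac12)+O(y^{-2})$. By Taylor's formula, the logarithm of the last quotient is
$$2v\Big(\log\frac n2-\frac{2\tau}n\Big)+O\big((1+|v|)^3n^{-2}\big).\tag{10}$$

Let $j\ge1$, and let $\beta$ lie between $j+a$ and $v_j$. Then $|\beta+v|\ge c(j+1)$ and $|\beta-v|\ge c|j+a-v|$. For $j\le10\sqrt n$, the second inequality holds because $\beta-j-a=O(n^{-1/2})$. For larger $j$, it holds because $\beta\ge9\sqrt n$ and $\beta\asymp j$.

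The derivative of $\log\frac{\beta+v}{\beta-v}$ with respect to $1/\beta$ is $2v+2v^3/(\beta^2-v^2)$. Hence
$$\log\frac{\Pi(v)}{\Pi^\circ(v)}=2v\sum_{j=1}^{m-1}\delta_j+O\Big(\frac{|v|^3}{n^2}\sum_{j=1}^{m-1}\frac1{|j+a-v|}\Big),\tag{11}$$
and the last sum is $O(\log n)$.

We have $\delta_0=O(n^{-2})$, $q(0)=0$ and $q(\pi/2)=1-4/\pi^2$. The midpoint rule therefore gives
$$\sum_{j=1}^{m-1}\delta_j=\frac\pi2\int_{\pi(a-1/2)/n}^{\pi/2-\pi\tau/n}q\,d\theta+O(n^{-2})=\frac\pi2\int_0^{\pi/2}q\,d\theta-\eta\tau+\frac{2\tau}n+O(n^{-2}).\tag{12}$$
The partial fraction expansion of $\coth$ yields
$$\frac\pi2q(\theta)=\cot\theta-\frac1\theta+2\sum_{j\ge1}\frac{\tan\theta}{\tan^2\theta+4j^2}.$$
Integrating, and using $\sum_{j\ge1}(4j^2-1)^{-1}=\frac12$, we get
$$\frac\pi2\int_0^{\pi/2}q\,d\theta=\log\frac2\pi+2\sum_{j\ge1}\frac{\log(2j)}{4j^2-1}=\log(2\kappa).$$
The lemma now follows from (10)–(12). $\square$

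### 3.4. The uniform error formula

We can now state and prove the main result.

**Theorem 1.** *Fix $a\in(0,1)$, assume (3), and put*
$$x_N(d)=\kappa n\,\lambda_0^{(d+\tau)/(2a)}.$$
*There are $C$ and $N_0$, depending only on $a$, such that for all $N\ge N_0$ and all integers $d\ge0$,*
$$\Big|\frac{\gamma_N(d)}{F_a(x_N(d))}-1\Big|\le C\,\frac{\log n}{n^2}\,\big(1+\min\{x_N(d),\log n\}\big)^9 .$$

*Proof.* Write $x=x_N(d)$ and $\epsilon_n=n^{-2}\log n$.

*Step 1: a common Hilbert space.* For $\operatorname{Re}v>0$, let $R_v$ be the operator on $L^2(0,\infty)$ with kernel $e^{-v(y+y')}$. It is analytic in $v$ and has norm $1/(2\operatorname{Re}v)$. Define
$$\Phi(v)=\frac{\zeta(v)^d}{B(\zeta(v))},\qquad \Psi(v)=x^{2v}\frac{\Gamma(a-v)}{\Gamma(a+v)}.$$

The vectors in (5) satisfy $\langle\mathbf e_k,\mathbf e_l\rangle=2\sqrt{v_kv_l}/(v_k+v_l)$. The functions $\sqrt{2v_k}\,e^{-v_ky}$ have the same Gram matrix. Therefore $\gamma_N(d)=\|A\|$, where
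$$A=\sum_{k=0}^{m-1}2v_kK_k\lambda_k^dR_{v_k}=-\sum_{k=0}^{m-1}\operatorname*{Res}_{v=v_k}\Phi(v)R_v .$$
The substitution $t=e^{-y}$ in (9) similarly gives $F_a(x)=\|A_\infty\|$, where
$$A_\infty=\sum_{k\ge0}\frac{(-1)^kx^{2(k+a)}}{k!\,\Gamma(k+2a)}R_{k+a}=-\sum_{k\ge0}\operatorname*{Res}_{v=k+a}\Psi(v)R_v .$$
We shall prove that, for every $d\ge0$,
$$\|A-A_\infty\|\le C\epsilon_n\,x^{2a}(1+x)^7.\tag{13}$$

*Step 2: the first pole.* We have $K_0=\Pi(v_0)$ and $v_0=a+O(n^{-2})$. Lemmas 1 and 3 give
$$K_0=\frac{(\kappa n)^{2a}\lambda_0^\tau}{\Gamma(2a+1)}\big(1+O(\epsilon_n)\big).\tag{14}$$
Thus $K_0\lambda_0^d=x^{2a}(1+O(\epsilon_n))/\Gamma(2a+1)$, uniformly in $d$. The terms $k=0$ of $A$ and $A_\infty$ therefore differ by $O(\epsilon_nx^{2a})$ in norm. Denote the sums over $k\ge1$ by $A'$ and $A'_\infty$.

We shall use two facts about a circle $|\zeta|=\rho<1$. First, the identity
$$\Big|\frac{\zeta-\lambda}{1-\lambda\zeta}\Big|^2=1-\frac{(1-\rho^2)(1-\lambda^2)}{|1-\lambda\zeta|^2}$$
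shows that $|\Phi|$ decreases along the circle as $|\arg\zeta|$ goes from $0$ to $\pi$. In the same direction, $\operatorname{Re}v$ increases. Second,
$$\int_{|\zeta|=\rho}\|R_v\|\,|dv|=\int_{|\zeta|=\rho}\frac{|d\zeta|}{1-|\zeta|^2}\le\frac{2\pi}{1-\rho^2}.\tag{15}$$

*Step 3: the other poles when $x\ge n^{-7}$.* In this case $d\le Cn\log n$. Put $\sigma=a+\frac72$. Let $\mathcal C$ be the polygonal path through the points
$$\sigma-i\sqrt n,\quad \sigma-i,\quad a+\tfrac12-i,\quad a+\tfrac12+i,\quad \sigma+i,\quad \sigma+i\sqrt n .$$
It stays at distance at least $\frac12$ from every point $k+a$. On $\mathcal C$ we have
$$\log\zeta(v)=-2\eta v+O(|v|^3n^{-3}),\qquad \frac{v_0+v}{v_0-v}=\frac{a+v}{a-v}\big(1+O(n^{-2})\big).$$
By Lemma 1, also $\log x=\log(\kappa n)-\eta(d+\tau)+O(\epsilon_n)$. Lemma 3 and Stirling's formula now give, on $\mathcal C$,
$$\Phi(v)=\Psi(v)\big(1+O(\epsilon_n|v|^3)\big),\qquad |\Psi(v)|\le CY|v|^{-7},\qquad Y:=x^{2a+1}(1+x)^6 .\tag{16}$$
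Here we used that $\epsilon_n|v|^3=o(1)$ on $\mathcal C$. The bound for $\Psi$ also holds on the two vertical rays that extend $\mathcal C$ to $\sigma\pm i\infty$.

The integral of $\Psi(v)R_v/(2\pi i)$ over the extended path equals $A'_\infty$. To see this, move the path to the line $\operatorname{Re}v=\sigma+k$; the horizontal pieces vanish at infinity by Stirling's formula. The recurrence
$$\Psi(v+1)=\frac{x^2\,\Psi(v)}{(a-v-1)(a+v)}$$
shows that the integral over this line tends to zero as $k\to\infty$. Estimating the two rays by (16), we obtain
$$A'_\infty=\frac1{2\pi i}\int_{\mathcal C}\Psi(v)R_v\,dv+O(Yn^{-3}).$$

For $A'$, close $\mathcal C$ by the arc of the circle $|\zeta(v)|=\rho:=|\zeta(\sigma+i\sqrt n)|$ that lies in $\operatorname{Re}v\ge\sigma$. This arc crosses the real axis to the right of $1/\eta$. The closed contour thus runs clockwise around $v_1,\dots,v_{m-1}$ and excludes $v_0$.

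On the arc, $|\Phi|$ is largest at the endpoints, where it is $O(Yn^{-7/2})$ by (16). Also $1-\rho^2\ge c/n$. Hence (15) gives
$$A'=\frac1{2\pi i}\int_{\mathcal C}\Phi(v)R_v\,dv+O(Yn^{-5/2}).$$
By (16), the two integrals over $\mathcal C$ differ by at most $C\epsilon_nY\int_{\mathcal C}|v|^{-4}|dv|\le C\epsilon_nY$. This proves (13) for $x\ge n^{-7}$.

*Step 4: the other poles when $x<n^{-7}$.* The series gives $\|A'_\infty\|\le Cx^{2a+2}$. For $A'$, integrate over the whole circle $|\zeta|=\rho:=\zeta(a+\frac12)$, which separates $\lambda_0$ from the other $\lambda_k$. For large $n$, Lemma 1 gives $\rho\le\lambda_0^{1+1/(4a)}$, and hence $\rho^d\le C(x/n)^{2a+1/2}$. By (15) and Lemma 3,
$$\|A'\|\le Cn\,|\Phi(a+\tfrac12)|\le Cn^{2a+2}\rho^d\le Cn^{3/2}x^{2a+1/2}\le Cn^{-2}x^{2a}.$$
This completes the proof of (13).

*Step 5: the relative error.* Lemma 2 gives $F_a(x)\ge c\min\{1,x^{2a}\}\ge cx^{2a}(1+x)^{-2}$. So (13) implies
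$$\big|\gamma_N(d)/F_a(x)-1\big|\le C\epsilon_n(1+x)^9 .$$
This proves the theorem when $x\le5\log n$.

If $x>5\log n$, let $d_1\ge d$ be the largest integer with $x_N(d_1)\ge4\log n$. Since $\lambda_0\to1$, we have $x_N(d_1)\le5\log n$ for large $n$. The case just proved and (7) give
$$1\ge\gamma_N(d)\ge\gamma_N(d_1)\ge1-C\epsilon_n\log^9n .$$
Since also $1\ge F_a(x)\ge1-Cn^{-2}$, the theorem follows. $\square$

## 4. Performance analysis

### 4.1. Reconstruction error

We first relate $\gamma_N(d)$ to the analog signal. Proposition 3 of [8] bounds the relative $L^2$ error by the $H^\infty$ error times the ratio of the Riesz bounds of $\phi$. That factor depends on $N$, so it matters here that it can be removed.

**Proposition 2.** *Let $\psi\in RH^\infty$. For a nonzero $c\in\ell^2(\mathbb Z_+)$, put*
$$s(t)=\sum_{k\ge0}c(k)\phi(t-k),\qquad y(t)=\sum_{k\ge0}\big(\psi*s(\cdot+\tau)\big)(k)\,\phi(t-k).$$
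*Then*
$$\sup_c\frac{\|s(\cdot-d)-y\|_{L^2}}{\|s\|_{L^2}}=\|z^{-d}-\psi\phi_\tau\|_\infty .$$

*Proof.* By Plancherel's theorem,
$$\|s\|_{L^2}^2=\frac1{2\pi}\int_{-\pi}^\pi|\hat c(e^{i\omega})|^2\,\Omega(\omega)\,d\omega,\qquad \Omega(\omega)=\sum_k|\hat\phi(\omega+2\pi k)|^2,$$
where $\Omega$ is continuous and positive. The coefficients of $s(\cdot-d)-y$ have the transform $(z^{-d}-\psi\phi_\tau)\hat c$. A multiplication operator on $L^2(\Omega\,d\omega)$ has norm equal to the supremum norm of its symbol. Restricting $c$ to $\mathbb Z_+$ does not change this norm, because finitely supported sequences are dense and the ratio is shift invariant. $\square$

Thus $\gamma_N(d)$ is exactly the best worst-case relative error for the reconstruction of splines by these filters.

### 4.2. The least delay

Let $d_N(\varepsilon)=\min\{d\ge0:\gamma_N(d)\le\varepsilon\}$.

**Corollary 1.** *Assume (3), and fix $\varepsilon_0\in(0,1)$. Put*
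$$D_N(\varepsilon)=\frac{2a}{\log(1/\lambda_0)}\,\log\frac{\kappa n}{F_a^{-1}(\varepsilon)}-\tau .$$
*As $N\to\infty$,*
$$d_N(\varepsilon)=\big\lceil D_N(\varepsilon)+O(n^{-1}\log n)\big\rceil$$
*uniformly for $0<\varepsilon\le\varepsilon_0$, with a constant depending on $a$ and $\varepsilon_0$. For each fixed $\varepsilon\in(0,1)$,*
$$d_N(\varepsilon)=\Big\lceil\frac{2n}{\pi^2}\log\frac{\kappa n}{F_a^{-1}(\varepsilon)}-\tau+O_\varepsilon\Big(\frac{\log n}n\Big)\Big\rceil .$$

*Proof.* The real number $D=D_N(\varepsilon)$ solves $F_a(x_N(D))=\varepsilon$. It tends to infinity uniformly in $\varepsilon\le\varepsilon_0$.

Let $|d-D|\le2$. For large $n$ we have $x_N(d)\le X:=2F_a^{-1}(\varepsilon_0)$. By (8), the number $\log(F_a(x_N(d))/\varepsilon)$ has the sign of $D-d$ and modulus at least $c|D-d|/n$. By Theorem 1, it differs from $\log(\gamma_N(d)/\varepsilon)$ by $O(n^{-2}\log n)$.

Take $\delta=C'n^{-1}\log n$ with $C'$ sufficiently large. Then
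$$\gamma_N(\lceil D+\delta\rceil)\le\varepsilon<\gamma_N(\lceil D-\delta\rceil-1).$$
Monotonicity gives $\lceil D-\delta\rceil\le d_N(\varepsilon)\le\lceil D+\delta\rceil$, which is the first assertion. The second follows from $2a/u_0=2n/\pi^2+O(1/n)$. $\square$

**Remark 1.** The leading term $(2/\pi^2)n\log n$ depends neither on $\varepsilon$ nor on $a$. Suppose that $\pi^2d/(2n)-\log n\to b\in[-\infty,\infty]$. Then Theorem 1 gives $\gamma_N(d)\to F_a(\kappa e^{-b})$, where $F_a(0)=0$ and $F_a(\infty)=1$. The error therefore falls from one to zero in a window whose width is of order $n$.

### 4.3. Frequency weights

For $|\omega|<\pi$, define
$$G(\omega)=\int_0^\infty\frac{\sinh u}{\cosh u+\cos\omega}\,\frac{du}{\pi^2+u^2}.$$
This function is continuous and strictly increasing in $|\omega|$. It tends to infinity as $|\omega|\to\pi$, and we put $G(\pm\pi)=\infty$. The next result shows that the frequency $\omega$ requires a delay of about $nG(\omega)$.

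**Theorem 2.** *Assume (3), and fix a nonzero $w\in RH^\infty$. Let $N\to\infty$, with $d$ depending on $N$.*

1. *If $d/n\to\beta\in[0,\infty)$, then*
$$\gamma_N(d;w)\to\max\{|w(e^{i\omega})|:\ |\omega|\le\pi,\ G(\omega)\ge\beta\}.$$
2. *If $d/n\to\infty$, then*
$$\gamma_N(d;w)=|w(-1)|\,F_a(x_N(d))+o(1).$$

*Proof.* Let $W(\zeta)$ be a real rational outer function with $|W(\zeta)|=|w(-1/\zeta)|$ on the circle, and put $b=W\zeta^d/B$. We first check that
$$\gamma_N(d;w)=\|H_b\|.\tag{17}$$
The left side is the infimum of $\|b-Wh\|_\infty$ over real rational $h\in H^\infty$, so it is at least $\|H_b\|$.

Conversely, $b$ is continuous and has real Fourier coefficients. By Nehari's theorem, symmetrization and Fejér summation, there is a real polynomial $g$ with $\|b-g\|_\infty$ arbitrarily close to $\|H_b\|$. Let $\zeta_j$ be the zeros of $W$ on the circle, repeated by multiplicity, and put
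$$k_r(\zeta)=\prod_j\frac{1+r}2\cdot\frac{1-\bar\zeta_j\zeta}{1-r\bar\zeta_j\zeta},\qquad 0<r<1 .$$
Then $|k_r|\le1$, and $h=k_rg/W$ is admissible. Moreover,
$$\|b-Wh\|_\infty\le\|b-g\|_\infty+\|(1-k_r)b\|_\infty .$$
The last term tends to zero as $r\to1$, because $b(\zeta_j)=0$. This proves (17).

Now put $\zeta=-e^{i\omega}$ and write $\zeta^d/B=e^{iS(\omega)}$. Then
$$S'(\omega)=d-\sum_{k=0}^{m-1}\frac{t_k}{\cos^2(\omega/2)+t_k^2\sin^2(\omega/2)} .$$
Suppose that $d/n\to\beta$. By Lemma 1, the sum divided by $n$ is asymptotically a Riemann sum in $\theta$. The substitution $u=\pi\tan\theta$ identifies its limit as $G(\omega)$. Hence, uniformly on compact subsets of $(-\pi,\pi)$,
$$S'/n\to\beta-G,\qquad S'',S'''=O(n).$$
Let $M_\beta$ denote the maximum in assertion 1, and let $\delta>0$. In the next two paragraphs, constants may depend on $w$, $\beta$ and $\delta$.

For the upper bound, choose a smooth cutoff $\chi$, compactly supported in $\{G<\beta\}$, with $\|(1-\chi)W\|_\infty\le M_\beta+\delta$. (Take $\chi=0$ if this set is empty.) On its support, $S'-j\ge c(n+|j|)$ for $j<0$. Two integrations by parts show that the $j$-th Fourier coefficient of $\chi b$ is $O((n+|j|)^{-2})$ for $j<0$. Summing over $j$ gives $\|H_{\chi b}\|=O(1/n)$. Hence $\limsup\|H_b\|\le M_\beta+\delta$. This argument applies to any fixed smooth function in place of $W$.

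For the lower bound, choose a smooth $\chi\ne0$ supported in a compact subinterval of $(-\pi,\pi)$ on which $G>\beta$ and $|W|\ge M_\beta-\delta$. Put $h=\chi\zeta^L$ with $L=\lfloor\sqrt n\rfloor$. Then $\|P_-h\|_2\to0$. On the support of $\chi$ we have $S'+L\le-cn$, so the same integrations by parts give $\|P_+(bh)\|_2\to0$. Therefore
$$\|H_bP_+h\|_2=\|W\chi\|_2+o(1),\qquad \|P_+h\|_2\le\|\chi\|_2 .$$
Thus $\liminf\|H_b\|\ge M_\beta-\delta$, and assertion 1 follows.

For assertion 2, write $W=W(1)+V$. The norm of $H_{V\zeta^d/B}$ is nonincreasing in $d$. For any fixed $\beta$, compare $d$ with $\lfloor\beta n\rfloor$ and apply the upper bound above to $V$. This gives
$$\limsup\|H_{V\zeta^d/B}\|\le\max_{G(\omega)\ge\beta}|V(-e^{i\omega})| .$$
The right side tends to $|V(1)|=0$ as $\beta\to\infty$. Hence $\gamma_N(d;w)=|w(-1)|\gamma_N(d)+o(1)$, and Theorem 1 completes the proof. $\square$

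**Remark 2.** For large $N$, every fixed error level above $|w(-1)|$ is attained with a delay $O(n)$. Every fixed positive level below $|w(-1)|$ requires a delay asymptotic to $(2/\pi^2)n\log n$. The weight $(1+z^{-1})/2$ used in [8] vanishes at $-1$, so for that weight a linear delay suffices at every fixed positive level.

## 5. Design example

Take $\tau=1$ and odd $N$, so that $a=1/2$. For the quintic spline we have $m=2$, with
$$\lambda_0+\lambda_0^{-1}=13-\sqrt{105},\qquad \lambda_1+\lambda_1^{-1}=13+\sqrt{105},\qquad K_0=-K_1=\frac{1-\lambda_0\lambda_1}{\lambda_0-\lambda_1}.$$
The matrix $M$ has trace $K_0(\lambda_0^d-\lambda_1^d)$ and determinant $-(\lambda_0\lambda_1)^d$. Proposition 1 therefore gives
$$\gamma_5(d)=\frac12\Big[K_0(\lambda_0^d-\lambda_1^d)+\sqrt{K_0^2(\lambda_0^d-\lambda_1^d)^2+4(\lambda_0\lambda_1)^d}\Big].$$
For $d=2,3,4$, the values are $0.466$, $0.202$ and $0.087$. The approximations $F_{1/2}(x_5(d))$ of Theorem 1 are $0.463$, $0.209$ and $0.091$.

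Table 1 compares $K_0$ with its approximation (14). It also compares the prediction of Corollary 1 for the error level $10^{-3}$ ($-60$ dB) with the true least delay, obtained from (6). In all four cases, rounding the prediction up gives the true value. These rounded numbers are illustrations and play no role in the proofs.

**Table 1.** Exact and asymptotic quantities

| $N$ | $\lambda_0$ | $K_0$ | $\kappa n\lambda_0$ | $D_N(10^{-3})$ | $d_N(10^{-3})$ |
|---|---|---|---|---|---|
| 3 | 0.26795 | 1.000 | 1.100 | 5.32 | 6 |
| 5 | 0.43058 | 2.533 | 2.652 | 9.36 | 10 |
| 7 | 0.53528 | 4.282 | 4.396 | 13.42 | 14 |
| 9 | 0.60800 | 6.138 | 6.242 | 17.56 | 18 |

## 6. Conclusion

We have extended the cubic error formula of [8] to an asymptotic formula for high orders that is uniform over all delays. Under the phase condition (3), the optimal error is asymptotically the norm of a finite Hankel transform. This determines the least delay up to a vanishing term before rounding, and it also gives the limiting error for fixed frequency weights.

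The constants $C$ and $N_0$ in Theorem 1 have not been computed, and the power of the logarithm has not been optimized. It remains open to find the corresponding formula for FIR filters whose length is comparable to the delay.
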